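# The Limits of Dimension-Free Apprenticeship Learning in Linearly Parameterized Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider apprenticeship learning in linearly parameterized dynamical systems with Gaussian noise and a known reward. Abbeel and Ng (2005) showed that a learner running only exploitation policies can match a teacher, at a cost polynomial in the dimension. We determine what is achievable at a cost that does not depend on the dimension. Let $s_1\ge s_2\ge\cdots$ bound the singular values of the difference between the true system matrix and a known nominal one. With horizon $H\ge2$, noise level $\sigma$ and $N$ demonstrations, the minimax expected loss in normalized utility relative to the teacher is, up to absolute constants,

$$\min\Big\{1,\ \frac{\sqrt H}{\sigma}\sqrt{\frac{s_1^2+\cdots+s_N^2}{N}}\Big\}.$$

The worst case is over all dimensions, features, rewards and nominal models. The lower bound holds for every algorithm and every fixed budget of trials on the real system. The upper bound uses $N$ trials of exploitation policies and assumes exact planning. When there is no nominal model, we obtain a dimension-free cost quadratic in the Frobenius norm of the system. A bound on the operator norm also gives a dimension-free cost, but that cost is necessarily exponential in the squared norm.

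## 1. Introduction

A demonstration by a teacher can spare a reinforcement learner the need to explore. Abbeel and Ng (2005) proved this for systems of the form $x_{t+1}=A\phi(x_t)+Bu_t+w_t$. Their algorithm fits $A$ and $B$ by regularized regression, tests the policy that looks best in the fitted model, and refits. The numbers of demonstrations and trials it needs are polynomial in the horizon, the inverse accuracy, the Frobenius norms of $A$ and $B$, and the dimensions of the state and the input.

This list contains both a norm and a dimension. In supervised learning, a bound on the norm usually makes the dimension irrelevant. Here there are two reasons to doubt that it does. Every coordinate of the state is noisy, so even one column of $B$ cannot be estimated accurately from a dimension-free number of samples. Also, a planner with many features at its disposal may keep finding new errors in the model to exploit.

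In this paper we show that both dimensions can nevertheless be removed, and we prove a lower bound that matches the resulting rate. The algorithm has the following form:

1. Maintain a simulator that draws a random system matrix at every time step.
2. Find an optimal policy for the simulator, and run it once on the real system.
3. Reweight the simulator toward matrices under which a new demonstration looks good and the learner's own trial looks bad. Return to step 2.

Suppose the Frobenius norm of $[A\ B]$ is at most $F$. Then $O(HF^2/(\sigma^2\epsilon^2))$ demonstrations and trials suffice to come within $\epsilon$ of the teacher in expectation. For small $\epsilon$ and $F/\sigma\ge C\log(H/\epsilon)$, we show that a learner with a small constant fraction of this many demonstrations needs $\exp(\Omega(F/\sigma))$ trials on some system. Both facts follow from a result that covers every profile of singular values. The change of estimator matters: the original algorithm, with a planner that it permits, can need $\Omega(\sqrt{n_S})$ demonstrations in $n_S$ dimensions when all other parameters are constant (Appendix B).

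Previous guarantees for these systems retain some form of dimension. Kakade et al. (2020) dispense with the teacher, and their regret depends on the state dimension and on the information gain of the features. The offline bounds of Chang et al. (2021) depend on the state dimension and on the rank or effective dimension of the feature covariance; see also Uehara and Sun (2022). Other results on imitation depend on the complexity of a policy class (Foster, Block & Misra, 2024) or a value function class (Moulin, Neu & Viano, 2025; Viano et al., 2026). We assume neither kind of class. To our knowledge, neither a rate free of both dimensions nor a matching lower bound was known.

The closest algorithms are those of Ross and Bagnell (2012), who reduce model learning with a teacher to online learning, and Vemula et al. (2023), who fit the model to value functions along the teacher's and the learner's trajectories. We use the latter idea. Our contribution is a class of simulators and an update whose regret is dimension-free and has the optimal dependence on $H$. The proof uses a Gaussian comparison distribution, as in Kakade and Ng (2005), and linear multiplicative weights, as in Cesa-Bianchi, Mansour and Stoltz (2007). It also uses the equivalence of Gaussian weight noise and output noise (Kingma, Salimans & Welling, 2015). Our lower bound starts from the familiar device of initial states that the teacher never visits (Rajaraman et al., 2020).

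All our results concern sample complexity. We make no claim of computational efficiency.

## 2. Preliminaries

States lie in $\mathbb R^{n_S}$ and inputs lie in the unit ball of $\mathbb R^{n_{\mathcal A}}$. A trial starts from $x_0\sim D$ and follows

$$x_{t+1}=A\phi(x_t)+Bu_t+w_t,\qquad t=0,\dots,H-1. \tag{1}$$

The $w_t$ are IID $\mathcal N(0,\sigma^2I)$. The feature map $\phi:\mathbb R^{n_S}\to\mathbb R^{n_S}$ is measurable, with $\|\phi(x)\|_2\le1$. The reward $R(x)$ is measurable and lies in $[0,R_{\max}]$. We put $r=R/((H+1)R_{\max})$ and write

$$J(\pi)=\mathrm E\Big[\sum_{t=0}^H r(x_t)\,\Big|\,\pi\Big]\in[0,1].$$

Thus an accuracy $\epsilon$ here corresponds to $\alpha=\epsilon(H+1)R_{\max}$ in Abbeel and Ng (2005). Policies may be randomized and may depend on time and on the history.

It is convenient to use features of norm exactly one. Define

$$z(x,u)=\tfrac1{\sqrt2}\Big(\phi(x),\ u,\ \sqrt{2-\|\phi(x)\|_2^2-\|u\|_2^2}\Big),\qquad W=\sqrt2\,[A\ \ B\ \ 0].$$

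Let $\mathcal N_W$ be the law of $W$ plus a matrix of IID $\mathcal N(0,\sigma^2)$ entries. Since $\|z(x,u)\|_2=1$,

$$Y\sim\mathcal N_W\quad\Longrightarrow\quad Yz(x,u)\sim\mathcal N(A\phi(x)+Bu,\ \sigma^2I). \tag{2}$$

So a single distribution over matrices describes all the transitions of (1), including their noise. We will use the following standard change of measure.

**Lemma 1.** *Let $q$ be a probability density with respect to $\mathcal N_{W_0}$, bounded above and away from zero. Then for every matrix $W'$,*

$$\mathrm E_{Y\sim\mathcal N_{W'}}\log q(Y)\le\frac{\|W'-W_0\|_{\rm F}^2}{2\sigma^2}.$$

*Proof.* The right side is $\mathrm{KL}(\mathcal N_{W'}\|\mathcal N_{W_0})$. Subtracting the left side leaves $\mathrm{KL}(\mathcal N_{W'}\|q\,\mathcal N_{W_0})\ge0$. □

## 3. Problem description

The learner knows $\phi,R,D,H,\sigma$ and a *nominal model* $(A_0,B_0)$, such as an existing simulator. It does not know $A$ or $B$. The setting of Abbeel and Ng (2005) is $A_0=0$, $B_0=0$. We write $W_0=\sqrt2\,[A_0\ B_0\ 0]$.

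The learner sees the states and inputs of $N\ge1$ independent trials of a teacher $\pi_T$, which need not be optimal. It then runs at most $L$ trials of its own, chosen adaptively, and returns a policy $\hat\pi$. The *shortfall* of a policy is

$$\Delta(\pi)=J(\pi_T)-J(\pi).$$

Let $s=(s_1\ge s_2\ge\cdots\ge0)$ be a sequence with $s_1>0$. A system has *error profile* $s$ if, for every $j$, the $j$th singular value of $[A-A_0\ \ B-B_0]$ is at most $s_j$. We define

$$\Gamma=\sqrt{\frac{H}{\sigma^2N}\sum_{j=1}^Ns_j^2},\qquad \bar\Gamma=\min\{1,\Gamma\}.$$

## 4. Algorithm

A *simulator* is a list $Q=(Q_0,\dots,Q_{H-1})$ of distributions over matrices. At time $t$, once the input has been chosen, it draws $Y\sim Q_t$ independently and moves to $Yz(x_t,u_t)$.

The algorithm has one parameter $\eta\in(0,1/2]$. It starts with $Q_t=\mathcal N_{W_0}$ for all $t$, and repeats the following for $i=1,\dots,N$:

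1. Compute an optimal policy $\pi^{(i)}$ for the simulator, by choosing maximizers¹ in the recursion
$$V_H=r,\qquad V_t(x)=r(x)+\max_{\|u\|_2\le1}\mathrm E_{Y\sim Q_t}V_{t+1}(Yz(x,u)).$$
2. Run $\pi^{(i)}$ once on the real system. Mark this trajectory with a superscript $-$, and mark the $i$th demonstration with a superscript $+$.
3. For each of the two trajectories and each $t<H$, form the forecast of the total reward
$$v_t^\pm(Y)=\sum_{j\le t}r(x_j^\pm)+V_{t+1}\big(Yz(x_t^\pm,u_t^\pm)\big)\ \in[0,1].$$
4. For each $t$, replace $Q_t$ by $\omega_tQ_t/Z_t$, where
$$\omega_t(Y)=\sqrt{\big(1+\eta v_t^+(Y)\big)\big(1-\eta v_t^-(Y)\big)},\qquad Z_t=\mathrm E_{Y\sim Q_t}\,\omega_t(Y).$$

The returned policy $\hat\pi$ draws $i$ uniformly at the start of a trial and then follows $\pi^{(i)}$.

Every policy tested is optimal for the current simulator under the given reward, with no exploration bonus. The simulator itself is generally not of the form (1).

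¹ Measurable maximizers exist. The laws $\mathcal N(W_0z,\sigma^2I)$ with $\|z\|_2=1$ are all bounded by one finite measure, and $Q_t$ has a bounded density with respect to $\mathcal N_{W_0}$. Approximating $V_{t+1}$ by bounded continuous functions in $L^1$ of that measure shows that the objective is continuous in $z$.

## 5. Main theorems

**Theorem 2** (Upper bound)**.** *Let any system with error profile $s$, any teacher and any $\delta\in(0,1)$ be given. The algorithm of Section 4 satisfies*

$$\mathrm E\,\Delta(\hat\pi)\le\frac{4\Gamma^2}{\eta}+\frac{3\eta}2. \tag{3}$$

*With probability at least $1-\delta$, the shortfall $\Delta(\hat\pi)$ is at most the right side of (3) plus $6\sqrt{H\log(2/\delta)/N}$. In particular, $\eta=\min\{2\Gamma,1/2\}$ gives $\mathrm E\,\Delta(\hat\pi)\le5\bar\Gamma$.*

**Theorem 3** (Lower bound)**.** *Let any $H\ge2$, $N\ge1$, $L\ge0$, $\sigma>0$ and any profile $s$ be given. There is a finite family of systems with error profile $s$, sharing $\phi,R,D,A_0,B_0$ and each equipped with a deterministic stationary teacher, with the following property. If the system is drawn uniformly from the family, then every learner with $N$ demonstrations and $L$ trials satisfies*

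$$\mathrm E\,\Delta(\hat\pi)>\frac{\bar\Gamma}{1400},\qquad P\Big(\Delta(\hat\pi)>\frac{\bar\Gamma}{1400}\Big)\ge\frac12 .$$

*Moreover, with $\Lambda=\log(2NH(L+1)/\bar\Gamma)$ and an absolute constant $C_0$,*

$$\|[A_0\ B_0]\|_{\rm op}\le C_0\sigma\sqrt\Lambda,\qquad\|[A_0\ B_0]\|_{\rm F}\le C_0\sigma\Lambda. \tag{4}$$

The dimension of these systems grows with $N$ and $L$. Together the theorems show that, for every $L\ge N$, the minimax expected shortfall over all dimensions and nominal models is $\Theta(\bar\Gamma)$. Two consequences are immediate.

- Every accuracy can be reached with a budget independent of the dimension and the nominal model if and only if $s_j\to0$.
- If the error has Schatten $p$-norm at most $F$, with $2\le p<\infty$, the minimax expected shortfall is $\Theta(\min\{1,\sqrt H\,FN^{-1/p}/\sigma\})$. Indeed, $\sum_{j\le N}s_j^2\le F^2N^{1-2/p}$, with equality for $N$ equal singular values.

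The nominal model in Theorem 3 has only logarithmic norm, so it can be absorbed into the unknown system. This gives results in the original setting. Below, $c$ and $C$ are positive absolute constants.

**Corollary 4** (Frobenius norm)**.** *Let $A_0=0$, $B_0=0$ and $0<\epsilon\le1/1400$. Consider systems with $\|[A\ B]\|_{\rm F}\le F$.*

*(i) For $\mathrm E\,\Delta(\hat\pi)\le\epsilon$ to hold, $N=L=\lceil25HF^2/(\sigma^2\epsilon^2)\rceil$ suffices.*

*(ii) Let $H\ge2$ and $F/\sigma\ge C\log(H/\epsilon)$. Every learner with $N\le cHF^2/(\sigma^2\epsilon^2)$ and $L\le e^{cF/\sigma}$ has $\mathrm E\,\Delta(\hat\pi)>\epsilon$ on some such system.*

**Theorem 5** (Operator norm)**.** *Let $A_0=0$, $B_0=0$ and $\rho>0$. Consider systems with $\|[A\ B]\|_{\rm op}\le\rho\sigma$.*

*(i) There is a learner that uses no trials and has $\mathrm E\,\Delta(\hat\pi)\le3He^{\rho^2}/\sqrt N$.*

*(ii) Let $H\ge2$ and $\rho^2\ge C\log H$. Every learner with $N,L\le e^{c\rho^2}$ has $\mathrm E\,\Delta(\hat\pi)>1/1400$ on some such system.*

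We now outline the proofs. Theorem 2 rests on two facts:

1. The simulator can make only a bounded amount of progress toward the real system. At each time step it is only ever tested on $2N$ feature vectors, so only the largest $2N$ singular values matter.
2. Whenever the learner's policy is clearly worse than the teacher's, the update makes progress in expectation.

For Theorem 3 we build a system with about $N$ contexts, each with a secret key. Entering the key produces a small drift. A counter accumulates this drift and magnifies its effect by $\sqrt H$. A demonstration reveals only one key, and the possible keys are too numerous to search.

Theorem 2 is proved in Section 6, Theorem 3 and Corollary 4 in Section 7, and Theorem 5 in Section 8.

## 6. The upper bound

We add a superscript $(i)$ to quantities from iteration $i$ where needed. The progress made in that iteration is

$$X_i=2\sum_{t=0}^{H-1}\Big(\mathrm E_{Y\sim\mathcal N_W}\log\omega_t^{(i)}(Y)-\log Z_t^{(i)}\Big).$$

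Here the expectation is over $Y$ alone, with the trajectories held fixed.

### 6.1. Bound on the total progress

**Lemma 6.** *Every run of the algorithm satisfies $\sum_{i=1}^NX_i\le4N\Gamma^2$.*

*Proof.* Fix the run and a time $t$. Let $\Pi$ be the orthogonal projection onto the span of the $2N$ vectors $z(x_t^\pm,u_t^\pm)$ from the $N$ iterations. Put $W'=W_0+(W-W_0)\Pi$. Then $W'z=Wz$ for each of these vectors.

The function $\log\omega_t^{(i)}(Y)$ is a sum of two terms, each depending on $Y$ only through $Yz$ for one such $z$. It therefore has the same expectation under $\mathcal N_{W'}$ as under $\mathcal N_W$.

The final $Q_t$ has density $\prod_i\omega_t^{(i)}/Z_t^{(i)}$ with respect to $\mathcal N_{W_0}$. Lemma 1 is a deterministic statement, so it applies even though $W'$ depends on the run. It gives

$$\sum_{i=1}^N\Big(\mathrm E_{\mathcal N_W}\log\omega_t^{(i)}-\log Z_t^{(i)}\Big)\le\frac{\|(W-W_0)\Pi\|_{\rm F}^2}{2\sigma^2}\le\frac1{\sigma^2}\sum_{j\le2N}s_j^2\le\frac2{\sigma^2}\sum_{j\le N}s_j^2 .$$

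The middle inequality is Ky Fan's maximum principle: $\Pi$ has rank at most $2N$, and the singular values of $W-W_0$ are at most $\sqrt2\,s_j$. Summing over $t$ and doubling proves the lemma. □

### 6.2. Progress in one iteration

Let $\mathcal F_{i-1}$ be generated by the first $i-1$ demonstrations and trials. It determines the simulator, the value functions and the policy of iteration $i$.

**Lemma 7.** *We have $\mathrm E[X_i\mid\mathcal F_{i-1}]\ge\eta\,\Delta(\pi^{(i)})-\tfrac32\eta^2$.*

*Proof.* For $0\le t\le H$ define

$$f_t^\pm=\sum_{j<t}r(x_j^\pm)+V_t(x_t^\pm)\in[0,1],\qquad \ell_t^\pm=\log(1\pm\eta f_t^\pm).$$

The recursion for $V_t$ gives $\mathrm E_{Q_t}v_t^+\le f_t^+$. It also gives $\mathrm E_{Q_t}v_t^-=f_t^-$, because the learner's input attains the maximum. By the Cauchy–Schwarz inequality,

$$2\log Z_t\le\log\mathrm E_{Q_t}(1+\eta v_t^+)+\log\mathrm E_{Q_t}(1-\eta v_t^-)\le\ell_t^++\ell_t^- .$$

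Put $\bar\ell_{t+1}^\pm=\mathrm E_{Y\sim\mathcal N_W}\log(1\pm\eta v_t^\pm(Y))$. By (2), this is the conditional expectation of $\ell_{t+1}^\pm$ given $\mathcal F_{i-1}$ and that trajectory up to and including $u_t^\pm$. Hence

$$X_i\ge\tilde X_i:=\sum_\pm\sum_{t<H}(\bar\ell_{t+1}^\pm-\ell_t^\pm)=\sum_\pm(\ell_H^\pm-\ell_0^\pm)-\sum_\pm\sum_{t<H}(\ell_{t+1}^\pm-\bar\ell_{t+1}^\pm). \tag{5}$$

Now take expectations given $\mathcal F_{i-1}$. The last double sum consists of martingale differences and has mean zero. Both initial states have law $D$, so

$$\mathrm E[\ell_0^++\ell_0^-]=\mathrm E_{x\sim D}\log\big(1-\eta^2V_0(x)^2\big)\le0.$$

Finally, $f_H^\pm$ are the total rewards of the two trajectories. For $0\le a\le1/2$ we have $\log(1+a)\ge a-a^2/2$ and $\log(1-a)\ge-a-a^2$. Therefore

$$\mathrm E[\tilde X_i\mid\mathcal F_{i-1}]\ge\eta J(\pi_T)-\eta J(\pi^{(i)})-\tfrac32\eta^2. \tag{6}$$

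□

Because the sum in (5) telescopes, the second-order loss is paid once per trial and not once per time step. This is what yields $\sqrt H$ in the final rate.

### 6.3. Proof of Theorem 2

We have $\Delta(\hat\pi)=\frac1N\sum_i\Delta(\pi^{(i)})$, so Lemmas 6 and 7 give (3). If $\Gamma\le1/4$, the choice $\eta=2\Gamma$ makes the bound $5\Gamma$. Otherwise $\Delta(\hat\pi)\le1\le5\bar\Gamma$.

For the tail bound, apply the Azuma–Hoeffding inequality separately to the two parts of (5), each with failure probability $\delta/2$. Each $\ell_t^+$ lies in an interval of length $\eta$, and each $\ell_t^-$ in one of length $2\eta$. The first part thus contributes $N$ terms of range at most $6\eta$. The second contributes martingale differences whose squared ranges sum to at most $5NH\eta^2$. With probability at least $1-\delta$,

$$\sum_i\mathrm E[\tilde X_i\mid\mathcal F_{i-1}]\le\sum_i\tilde X_i+\eta\big(\sqrt{18}+\sqrt{5H/2}\big)\sqrt{N\log(2/\delta)}.$$

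The first parenthesis is at most $6\sqrt H$. Combining this with (5), (6) and Lemma 6 completes the proof. □

## 7. The lower bound

By rescaling the state we may assume $\sigma=1$.

### 7.1. Construction

**Directions.** Let $K$ be the power of two with $4N\le K<8N$. Let $O$ be a $K\times K$ Hadamard matrix divided by $\sqrt K$, and let $d_1,\dots,d_K$ be the columns of $\mathrm{diag}(s_1,\dots,s_K)\,O$. This product has singular values $s_1,\dots,s_K$. All its columns have squared norm $\frac1K\sum_{j\le K}s_j^2$. With $\gamma=\|d_k\|_2/\sqrt2$ we get

$$\gamma\sqrt H\ge\Gamma/4. \tag{7}$$

**Codes.** Set

$$p=\frac{\bar\Gamma}{56000},\qquad M=\Big\lceil\frac{(L+1)(H+1)}p\Big\rceil,\qquad m=\max\{K(2H+1),\,M+1\},$$

$$b=\lceil\log_2m\rceil,\qquad\lambda^2=32\log(2m^2HN/p).$$

A maximal $\frac12$-separated subset of the unit ball of $\mathbb R^b$ has at least $2^b\ge m$ points, by comparing volumes. From this set choose distinct *register codewords* $a(k,n)$ for $1\le k\le K$ and integers $|n|\le H$. Also choose distinct *port codewords* $a'(j)$ for $0\le j\le M$.

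**States.** A state has a register block in $\mathbb R^b$, a port block in $\mathbb R^b$ and a signal block $x^{\rm sig}\in\mathbb R^K$. It also has $KM$ unused coordinates, so that the features below fit in $\mathbb R^{n_S}$. We decode a state $x$ as follows, breaking ties in a fixed way:

- The context and counter $(k(x),n(x))$ index the point $\lambda a(k,n)$ nearest to the register block.
- The entered key $j(x)$ indexes the point $\lambda a'(j)$ nearest to the port block.
- The updated counter $n^+(x)$ is $n(x)+\mathrm{sign}\langle d_{k(x)},x^{\rm sig}\rangle$, clipped to $[-H,H]$. We take $\mathrm{sign}\,0=0$.

**Features and reward.** Let $e_{k,j}$, for $1\le k\le K$ and $1\le j\le M$, be the standard basis of $\mathbb R^{KM}$, and let $e_{k,0}=0$. Define

$$\phi(x)=\tfrac1{\sqrt2}\big(a(k(x),n^+(x)),\ e_{k(x),j(x)},\ 0\big),\qquad R(x)=R_{\max}\mathbf 1\{n^+(x)>0\}.$$

Then $\|\phi(x)\|_2\le1$. The initial state has register $\lambda a(k,0)$ for a uniformly random $k$, port $\lambda a'(0)$, and zeros elsewhere.

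**Dynamics.** The matrix $A_0$ multiplies the first block of $\phi$ by $\sqrt2\lambda$ and writes it to the register. The matrix $B_0$ multiplies $u\in\mathbb R^b$ by $\lambda$ and writes it to the port. All their other entries are zero. So $[A_0\ B_0]$ has operator norm $\sqrt2\lambda$ and Frobenius norm $\sqrt{3b}\,\lambda$. Since $b$ and $\lambda^2$ are $O(\Lambda)$, this proves (4).

The family is indexed by the keys $\theta\in\{1,\dots,M\}^K$. We take $B=B_0$. We obtain $A$ from $A_0$ by placing $d_k$, for each $k$, in the signal rows of the column for feature $(k,\theta_k)$. Thus $A-A_0$ has singular values $s_1,\dots,s_K$, followed by zeros. The teacher plays $u=a'(\theta_{k(x)})$.

### 7.2. The value of a key

Call a noise vector *clean* if its register block $w$ satisfies

$$\langle w,a-\tilde a\rangle<\lambda\|a-\tilde a\|_2^2/2$$

for all distinct register codewords $a,\tilde a$, and its port block satisfies the same condition for the port codewords. Under clean noise, a block whose mean is $\lambda$ times a codeword is decoded correctly.

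Each of these inequalities fails with probability at most $e^{-\lambda^2/32}$. Call a trial clean if all its $H$ noise vectors are clean. By a union bound, a trial is clean with probability at least $1-p/N$.

Consider a trial that starts in context $k$, under any policy. Define

$$\zeta_t=\langle d_k,w_{t-1}^{\rm sig}\rangle/\|d_k\|_2,\qquad I_t=\mathbf 1\{j(x_t)=\theta_k\}.$$

The $\zeta_t$ are IID standard normal, and $I_0=0$. If the trial is clean, the context remains $k$ and

$$n^+(x_t)=\sum_{i=1}^t\mathrm{sign}(\zeta_i+\gamma I_{i-1}). \tag{8}$$

Let $g_0(\zeta)$ be the normalized total reward given by (8) when every $I_t$ is $0$. Let $g_1(\zeta)$ be the same quantity when $I_t=1$ for all $t\ge1$. Since (8) is monotone in the $I_t$, the total reward of a clean trial lies between $g_0$ and $g_1$. A clean trial of the teacher earns exactly $g_1$. Writing $J_0=\mathrm Eg_0$ and $J_1=\mathrm Eg_1$, we obtain

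$$J(\pi_T)\ge J_1-p,\qquad J_0-p\le J(\pi)\le J_1+p\quad\text{for every }\pi. \tag{9}$$

**Lemma 8.** *The gap $G=J_1-J_0$ satisfies $G\ge\min\{1,\gamma\sqrt H\}/140$.*

This is an estimate for a biased random walk, and is proved in Appendix A. With (7) it gives

$$G\ge\bar\Gamma/560=100p. \tag{10}$$

### 7.3. Keys that were not demonstrated

**Lemma 9.** *If $\theta$ is uniformly distributed, every learner satisfies $\mathrm E\,J(\hat\pi)\le J_0+G/4+3p$.*

*Proof.* Fix $k$. Append to the experiment one evaluation trial of $\hat\pi$, started in context $k$ with fresh noise.

Let $\mathcal U$ be the event that all demonstrations are clean and none starts in context $k$. It depends only on the initial states and the noise of the demonstrations, and

$$P(\mathcal U^c)\le N/K+p\le1/4+p.$$

On $\mathcal U$, the demonstrations do not depend on $\theta_k$.

Let $\mathcal H$ be the event that some state $x$ in the learner's trials or in the evaluation trial has $(k(x),j(x))=(k,\theta_k)$. We claim that $P(\mathcal U\cap\mathcal H)\le p$.

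To see this, fix all randomness other than $\theta_k$, in such a way that $\mathcal U$ holds. Run the learner's trials and the evaluation trial in the system from which $d_k$ has been deleted. This run does not depend on $\theta_k$. It visits at most $(L+1)(H+1)$ states, so at most that many values $j(x)$ occur in it. If $\theta_k$ is none of these values, then by induction on the steps the real run is identical, and $\mathcal H$ does not occur. Hence $P(\mathcal U\cap\mathcal H)\le(L+1)(H+1)/M\le p$.

By (8), the total reward of the evaluation trial is at most

$$g_0+(g_1-g_0)\mathbf 1_{\mathcal U^c}+\mathbf 1_{\mathcal U\cap\mathcal H}+\mathbf 1\{\text{the evaluation trial is not clean}\}.$$

Here $g_0$ and $g_1$ depend only on the noise of the evaluation trial, which is independent of $\mathcal U$. The expectation is therefore at most $J_0+G(1/4+p)+2p$. Averaging over $k$ and using $G\le1$ proves the lemma. □

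### 7.4. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* By (9), (10) and Lemma 9,

$$\mathrm E\,\Delta(\hat\pi)\ge\tfrac34G-4p\ge0.71\,G.$$

By (9) and (10), we always have $\Delta(\hat\pi)\le G+2p\le1.02\,G$. Consequently

$$P\big(\Delta(\hat\pi)>0.4\,G\big)\ge\frac{0.71-0.4}{1.02-0.4}=\frac12 .$$

Both claims follow, since $0.4\,G\ge\bar\Gamma/1400$. The bounds (4) were shown in Section 7.1. □

*Proof of Corollary 4.* For (i), let $s$ consist of the singular values of the system. Then $\Gamma\le\epsilon/5$, and (3) with $\eta=2\epsilon/5$ gives the claim.

For (ii), apply Theorem 3 with $s_1=1400\,\epsilon\sigma\sqrt{N/H}$ and $s_2=0$. Then $\bar\Gamma=1400\epsilon$, and $s_1\le F/2$ if $c$ is small enough. Also,

$$\Lambda\le cF/\sigma+2\log(F/\sigma)+3\log(H/\epsilon).$$

For small $c$ and large $C$, (4) therefore gives $\|[A_0\ B_0]\|_{\rm F}\le F/2$ for the nominal model of the construction. So every system in the family has $\|[A\ B]\|_{\rm F}\le F$. Theorem 3 applies in particular to learners that ignore this nominal model. □

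## 8. Systems with bounded operator norm

*Proof of Theorem 5(ii).* Apply Theorem 3 with $s_j=\sigma/\sqrt H$ for all $j$. Then $\bar\Gamma=1$ and $\Lambda\le2c\rho^2+\log(4H)$. By (4), each system in the family has operator norm at most $\sigma(1+C_0\sqrt\Lambda)$. This is at most $\rho\sigma$ for small $c$ and large $C$. □

For part (i) we use the fact that Gaussian transitions are linear in an infinite-dimensional feature map (Ren et al., 2022). We then match these features on the teacher's states, as in Moulin, Neu and Viano (2025), using the approachability argument of Blackwell (1956).

*Proof of Theorem 5(i).* Rescale so that $\sigma=1$, and put $\tau=\sqrt2\rho\ge\|W\|_{\rm op}$. For a unit vector $z$, let $\psi(z)$ be the density of $\mathcal N(\tau z,I)$ with respect to $\mathcal N(0,I)$, viewed as an element of $L^2(\mathcal N(0,I))$. Then $\langle\psi(z),\psi(z')\rangle=e^{\tau^2\langle z,z'\rangle}>0$, so

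$$\|\psi(z)-\psi(z')\|^2\le2e^{2\rho^2}. \tag{11}$$

For any measurable $V$ with values in $[0,1]$, define

$$\tilde V(y)=\mathrm E_w\,V\big(Wy/\tau+(I-WW^\top/\tau^2)^{1/2}w\big),\qquad w\sim\mathcal N(0,I).$$

If $y\sim\mathcal N(\tau z,I)$, the argument of $V$ has law $\mathcal N(Wz,I)$. Hence

$$\mathrm E\,V(Wz+w)=\langle\tilde V,\psi(z)\rangle,\qquad\|\tilde V\|\le1. \tag{12}$$

Fix $t$, and let $(x^i,u^i)$ be the state and input at time $t$ of demonstration $i$. Starting from $S_0=0$, define

$$\mu_i(x)\in\arg\max_{\|u\|_2\le1}\langle S_{i-1},\psi(z(x,u))\rangle,$$

$$h_i=\psi(z(x^i,u^i))-\psi\big(z(x^i,\mu_i(x^i))\big),\qquad S_i=S_{i-1}+h_i .$$

By construction $\langle S_{i-1},h_i\rangle\le0$, so (11) gives $\|S_N\|^2\le2Ne^{2\rho^2}$.

Let $\bar h_i$ be the expectation of $h_i$ given the first $i-1$ demonstrations. Martingale differences are orthogonal, so $\mathrm E\|\sum_i(h_i-\bar h_i)\|^2\le2Ne^{2\rho^2}$. The average $E_t=\frac1N\sum_i\bar h_i$ therefore satisfies

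$$\mathrm E\|E_t\|\le2\sqrt2\,e^{\rho^2}/\sqrt N .$$

At time $t$, let $\hat\pi$ draw a fresh uniform $i$ and play the rule $\mu_i$ built for that time. Let $V_t$ be the value functions of $\hat\pi$ in the real system. Telescoping them along a trial of the teacher (Kakade & Langford, 2002) and applying (12) gives

$$\Delta(\hat\pi)=\sum_{t<H}\langle\tilde V_{t+1},E_t\rangle\le\sum_{t<H}\|E_t\|.$$

Taking expectations proves the claim. □

## A. Proof of Lemma 8

Let $S_t$ be a sum of $t$ independent signs. The first is fair, and each of the others equals $+1$ with probability $\frac12+\beta$. Put $q_t(\beta)=P(S_t>0)$, which is nondecreasing in $\beta$. Let $\Phi$ be the standard normal distribution function. By (8),

$$G=\frac1{H+1}\sum_{t=2}^H\Big(q_t\big(\Phi(\gamma)-\tfrac12\big)-q_t(0)\Big).$$

A biased sign decides the event $S_t>0$ exactly when the other signs sum to $0$ or $1$. Differentiating one sign at a time gives

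$$q_t'(\beta)=(t-1)\,P\big(S_{t-1}\in\{0,1\}\big).$$

At $\beta=0$ the last probability is a central binomial probability, and is at least $1/(2\sqrt{t-1})$.

Now let $0\le\beta\le1/(4\sqrt H)$. In any outcome with $S_{t-1}\in\{0,1\}$, the biased signs contain at most one more minus than plus. Relative to $\beta=0$, the probability of that outcome is therefore multiplied by at least

$$(1-4\beta^2)^{H/2}(1-2\beta)\ge\tfrac78\cdot\tfrac12 .$$

So $q_t'(\beta)\ge\sqrt{t-1}/5$ on this range.

Take $\beta_0=\frac14\min\{\gamma,1/\sqrt H\}$. Since $\Phi(y)-\frac12\ge y/4$ on $[0,1]$, we have $\beta_0\le\Phi(\gamma)-\frac12$. For $H\ge2$ it follows that

$$G\ge\frac{\beta_0}{5(H+1)}\sum_{t=2}^H\sqrt{t-1}\ge\frac{2\beta_0(H-1)^{3/2}}{15(H+1)}\ge\frac{\beta_0\sqrt H}{35}=\frac{\min\{1,\gamma\sqrt H\}}{140}.$$

□

## B. Regularized regression is not dimension-free

The algorithm of Abbeel and Ng (2005) aims for accuracy $\alpha$ and may test any policy that is $\alpha/8$-optimal in the fitted model. In this appendix utilities are unnormalized, as in their paper.

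**Proposition 10.** *Let $1\le N\le\sqrt{n_S-1}/256000$. There is a system with $H=\sigma=R_{\max}=n_{\mathcal A}=1$ and $\|[A\ B]\|_{\rm F}=4$, and a teacher of utility above $0.95$, for which the following holds. For every regularization weight, with probability at least $0.99$ over the $N$ demonstrations, their algorithm with $\alpha=1/2$ may select a policy of utility below $0.03$ in every iteration.*

*Proof.* Let $m=n_S-1$, $\phi\equiv0$, $A=0$ and $B=4e_1$, and let the initial state be $0$. Writing $x_{(j)}$ for the $j$th coordinate, set

$$R(x)=\mathbf 1\Big\{x_{(1)}\ge2,\ \ \sum_{j\ge2}x_{(j)}^2\le m+10\sqrt m\Big\}.$$

The teacher plays $u=1$. By Chebyshev's inequality its utility is at least $0.98\,\Phi(2)>0.95$. The input $u=0$ has utility at most $\Phi(-2)<0.03$.

After the demonstrations, the estimate is $\hat B=a(4e_1+\xi/\sqrt N)$, where $a\in(0,1]$ and $\xi\sim\mathcal N(0,I)$. With probability at least $0.99$, we have $|\xi_{(1)}|\le4$ and $\sum_{j\ge2}\xi_{(j)}^2\ge m/2$. On this event, every predicted mean $\mu=\hat Bu$ satisfies $|\mu_{(1)}|\le8a|u|$, and hence

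$$\nu:=\sum_{j\ge2}\mu_{(j)}^2\ge\frac{a^2u^2m}{2N}\ge\frac{\mu_{(1)}^2\,m}{128N}.$$

If $|\mu_{(1)}|\le0.1$, the predicted utility is at most $\Phi(-1.9)<1/16$.

Otherwise $\nu\ge20\sqrt m$. In the model, $\sum_{j\ge2}x_{(j)}^2$ has mean $m+\nu$ and variance $2m+4\nu$. By Chebyshev's inequality, the predicted utility is at most $(2m+4\nu)/(\nu/2)^2<1/16$.

So every policy, including $u=0$, is $\alpha/8$-optimal in the model. Testing $u=0$ adds only zero regressors and leaves $\hat B$ unchanged. The same choice is therefore permitted in every iteration. □
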